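\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Error Floor of Actor-Critic\\ with Potential-Based Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far from stationarity an inexact critic can leave the online actor-critic algorithm, with or without potential-based advice.
Existing guarantees for this algorithm depend on the error $\Err$ of the critic found by temporal difference learning. This error can exceed the error $\eps$ of the best available critic by a factor $(1-\gamma)^{-1/2}$.
We show that the actor does not pay this factor.
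At any limit of the algorithm, the normalized policy gradient has norm at most $\sigma\sqrt{\eps^2-(1-\gamma)\Err^2}\le\sqrt{\gamma}\,\sigma\eps$, where $\sigma^2$ is the largest eigenvalue of the Fisher matrix.
The first bound is attained for every discount factor and every feasible pair $(\eps,\Err)$.
The result covers nonlinear critics and any ratio of learning rates, and it extends to average rewards with no dependence on the mixing time.
For linear critics, we prove that the same floor, with the same constant, is reached at rate $T^{-1/2}$ from Markovian samples and without projection.
Finally, we show by an example that the earlier guarantee fails for look-back advice, and we repair it.
\end{abstract}

\section{Introduction}

An actor-critic agent improves its policy with the help of a learned value function, called the critic.
In a large environment the critic cannot be exact, and the agent follows a biased estimate of the policy gradient.
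Convergence guarantees therefore contain an \emph{error floor}, a term that does not decrease with more training.

Potential-based advice (PBA) gives the agent prior knowledge through a function of states and actions \cite{wiewiora}.
Xiao \emph{et al.} \cite{xiao} combined it with the advantage actor-critic in an algorithm called AC-PBA.
Their main theorem assumes a linear critic and two time-scales. It bounds the policy gradient at a limit of AC-PBA by $C\Err$, where $\Err$ is the distance from the temporal difference (TD) fixed point to the true value function.
They left tighter bounds and the average reward case open.
Later finite-time analyses of the one-step actor-critic also express their floors through the error of the TD fixed point \cite{wu,chensunyin,olshevsky,chenzhao}.

A designer who chooses features and advice controls a different quantity: the error $\eps$ of the \emph{best} critic in the family.
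TD learning does not find that critic, and $\Err$ can be as large as $\eps/\sqrt{1-\gamma}$.
For value estimation, a loss of this order is unavoidable in general \cite{mou}.
One might expect the actor to inherit it.

In this paper, we prove that it does not.
TD learning amplifies only the part of the error that is predictable from the current state. That part acts as a baseline and cancels from the actor's update.
Our results are as follows, with $g=(1-\gamma)\nabla J_M$ denoting the normalized policy gradient.
\begin{itemize}
\item We prove that limits of AC-PBA satisfy $|g|^2\le\sigma^2(\eps^2-(1-\gamma)\Err^2)\le\gamma\sigma^2\eps^2$. The critic may be nonlinear, the spaces may be continuous, and the time-scales need not be separated. For average rewards, the bound is $\sigma^2\eps^2$.
\item For linear critics, we prove that the average of $\E|g|^2$ over $T$ steps exceeds the average of $\gamma\sigma^2\E\eps^2$ by at most $O(T^{-1/2})$, with $\sigma$ replaced by its supremum. The iterates are not projected and are not assumed to converge. A slower version needs no rank or exploration condition.
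\item We show that these floors are attained. Moreover, no estimator built from independent one-step transitions, seen through the features, has a smaller worst-case error.
\item We show that the theorem of \cite{xiao} is false for look-back advice when values are functions of the state alone. Our theorems give the correct statement.
\end{itemize}

Section \ref{related} reviews earlier work, and Section \ref{prelim} describes the algorithm.
Sections \ref{limits} and \ref{finite} contain the asymptotic and finite-time bounds.
Section \ref{examples} gives the examples, and Section \ref{conclusion} concludes.

\section{Related Work}\label{related}

Shaping by state potentials was introduced in \cite{ng}, and look-ahead and look-back advice in \cite{wiewiora}.
The analysis of \cite{xiao} was carried over to several agents in \cite{xiao2}.
A different scheme, in which the potential is learned, was shown in \cite{behboudian} to alter optimal policies.

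Asymptotic analyses of actor-critic methods appear in \cite{konda,bhatnagar}.
For the squared gradient, a rate $\tilde O(T^{-2/5})$ was obtained with two time-scales in \cite{wu}. A rate $O(T^{-1/2})$ was obtained with one time-scale and independent samples in \cite{chensunyin,olshevsky}.
The closest finite-time result is that of Chen and Zhao \cite{chenzhao}. With Markovian samples, average rewards and a projected critic, they proved a bound $O(T^{-1/2}\log^2T)+O(\sup_\theta\Err)$.
Continuous actions and deep networks were treated in \cite{chenzhao2,chendeep}.
Our improvement concerns the floor, and not the exponent of $T$.

The floor can be avoided in other settings, for instance with tabular critics \cite{hamza}, or with action-value critics whose features are compatible with the policy \cite{sutton,konda,wang}.
In comparison, we keep the one-step algorithm and allow arbitrary features.

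The factor relating $\Err$ to $\eps$ goes back to Tsitsiklis and Van Roy \cite{tvr,tvr2}, whose Pythagorean argument we use.
Ollivier \cite{ollivier} subtracted a baseline to bound the gradient bias by the Dirichlet norm of the critic's error. He also showed that TD learning descends this norm when the chain is reversible.
We subtract the conditional mean of the next error instead. The resulting quantity is controlled by the TD equation without reversibility.

Our finite-time proof uses the Poisson equation method \cite{bmp}, and smoothness of a moving target as in \cite{chensunyin}.
Comparing a TD-type learner with an arbitrary linear predictor is an idea from the worst-case analysis in \cite{schapire}.
Unprojected TD learning for a fixed policy was analyzed in \cite{lee}.

\section{Preliminaries}\label{prelim}

\subsection{Reinforcement Learning}

Let $M=(S,A,\mathbb T,\rho_0,R)$ be a Markov decision process (MDP) with standard Borel spaces $S$ and $A$, transition kernel $\mathbb T$, initial law $\rho_0$, and bounded measurable reward $R(s,a)$.
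Fix $\gamma\in(0,1)$.
A policy $\pi_\theta(a|s)$, $\theta\in\mathbb R^d$, is a positive density with respect to a fixed measure on $A$. It is differentiable in $\theta$, with score $\psi_\theta=\nabla_\theta\log\pi_\theta$.
Its discounted value function is $V_M^\theta$, and $J_M(\theta)=\int V_M^\theta\,d\rho_0$.
We write $|\cdot|$ for Euclidean and operator norms.

\subsection{Actor-Critic with PBA}

The advice is a bounded measurable function $\phi(s,a)$. The choice $\phi=0$ gives the ordinary advantage actor-critic.

Look-back advice depends on the previous step, so we use an extended state $x=(s,p)$.
For look-back advice, $p$ is $\gamma^{-1}\phi$ evaluated at the previous state and action, and $p=0$ at the start of an episode.
For look-ahead advice, $p$ is always $0$.
Thus $p$ is bounded, and episodes start from the law $\nu$ of $(s_0,0)$.
The critic is a function $V^\omega(x)$, $\omega\in\mathbb R^k$. It may ignore $p$, as it does in \cite{xiao}.

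\medskip
\noindent\textbf{Algorithm AC-PBA} \cite{xiao}. Fix $(\theta_0,\omega_0)$ and draw $x_0\sim\nu$. At step $t$, with $(\theta,\omega,x)=(\theta_t,\omega_t,x_t)$:
\begin{enumerate}
\item Draw $a\sim\pi_\theta(\cdot|s)$, $s'\sim\mathbb T(\cdot|s,a)$, and a look-ahead action $a'\sim\pi_\theta(\cdot|s')$. Form $x'=(s',p')$ and $o_t=(x,a,x',a')$.
\item For look-ahead advice, set
\[
\delta=R(s,a)+\gamma\phi(s',a')-\phi(s,a)+\gamma V^\omega(x')-V^\omega(x),\qquad\hat\delta=\delta+\phi(s,a).
\]
For look-back advice, set
\[
\delta=\hat\delta=R(s,a)+\phi(s,a)-p+\gamma V^\omega(x')-V^\omega(x).
\]
\item Set $\theta_{t+1}=\theta+\alpha_t\hat\delta\,\psi_\theta(s,a)$ and $\omega_{t+1}=\omega+\beta_t\delta\,\nabla_\omega V^\omega(x)$.
\item Independently, with probability $\gamma$, set $x_{t+1}=x'$. Otherwise, start a new episode from $x_{t+1}\sim\nu$.
\end{enumerate}
\medskip

The sign of the critic update is the one used in the proof in \cite{xiao}.
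That proof applies the policy gradient theorem under the sampling distribution, which must therefore be the discounted occupancy measure (see \cite{nota}). Step 4 is the usual way to arrange this.

Let $\F_t$ be the history up to and including $x_t$, and let $P_\theta$ be the kernel from $x$ to $x'$.
Given $\F_t$, the state $x_{t+1}$ is drawn from $K_{\theta_t}(x_t,\cdot)$, where $K_\theta=\gamma P_\theta+(1-\gamma)\nu$.
The invariant law of $K_\theta$ is $\rho_\theta=(1-\gamma)\nu(I-\gamma P_\theta)^{-1}$. For bounded $f$, the function $K_\theta^mf-\gamma^mP_\theta^mf$ is constant. Hence
\begin{equation}\label{occupancy}
\gamma\rho_\theta P_\theta\le\rho_\theta,\qquad \sup_x|K_\theta^mf(x)-\rho_\theta f|\le2\gamma^m\sup_x|f(x)|.
\end{equation}
We write $\E_\theta$ for expectation over one transition with $x\sim\rho_\theta$. The norm and inner product of $L^2(\rho_\theta)$ are $\norm\cdot$ and $\langle\cdot,\cdot\rangle$.
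Throughout, we assume:
\begin{itemize}
\item \textbf{A1}: $|\psi_\theta|\le C_\Theta$, and $\theta\mapsto\psi_\theta$ is continuous in the supremum norm.
\item \textbf{A2}: For each $\omega$, the functions $V^\omega$ and $\nabla_\omega V^\omega$ are bounded and measurable. They are continuous in $\omega$ in the supremum norm.
\end{itemize}
The policy gradient theorem \cite{sutton} states that
\begin{equation}\label{pg}
g(\theta):=(1-\gamma)\nabla J_M(\theta)=\E_\theta\big[\psi_\theta(s,a)\big(R(s,a)+\gamma V_M^\theta(s')\big)\big].
\end{equation}
This expectation is the quantity bounded in \cite{xiao}.
Let $\sigma(\theta)^2$ be the largest eigenvalue of the Fisher matrix $\E_\theta[\psi_\theta\psi_\theta^\top]$, so that $\sigma(\theta)\le C_\Theta$.

\subsection{Two Measures of Critic Error}

The advice telescopes along a trajectory. The value function for the shaped reward is therefore
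\begin{equation}\label{shaped}
V_{M'}^\theta(x)=\begin{cases}V_M^\theta(s)-\E_{a\sim\pi_\theta(\cdot|s)}\phi(s,a)&\text{(look-ahead)},\\ V_M^\theta(s)-p&\text{(look-back)}.\end{cases}
\end{equation}
For a pair $(\theta,\omega)$, define
\[
e=V^\omega-V_{M'}^\theta,\qquad w=\gamma P_\theta e,\qquad \Err=\norm e,\qquad \eps=\min_{v\in\mathbb R^k}\norm{e+v^\top\nabla_\omega V^\omega}.
\]
Clearly $\eps\le\Err$.
For a linear critic, $\eps=\eps(\theta)=\min_u\norm{V^u-V_{M'}^\theta}$ is the best approximation error.
For a network with a linear last layer, $\eps$ is at most the error left after refitting that layer by least squares.

\section{The Error Floor at Limits of AC-PBA}\label{limits}

In this section, we first compute the mean updates and show that they vanish at a limit. We then bound the gradient there.

\subsection{Discounted rewards}

Let $h^a=\E_\theta[\hat\delta\psi_\theta]$ and $h^c=\E_\theta[\delta\nabla_\omega V^\omega(x)]$ be the mean updates of the actor and the critic. Let $b=h^a-g$ be the actor's bias.

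\begin{prop}\label{bias}
For both forms of advice and every $(\theta,\omega)$, we have $\E_\theta[\delta|x]=(w-e)(x)$ and
\begin{equation}\label{fields}
h^c=\langle\nabla_\omega V^\omega,w-e\rangle,\qquad b=\gamma\E_\theta[\psi_\theta(s,a)e(x')].
\end{equation}
Moreover, $\gamma\norm e^2-\norm w^2\ge0$, and
\begin{equation}\label{biasbound}
|b|^2\le\sigma(\theta)^2\big(\gamma\norm e^2-\norm w^2\big).
\end{equation}
\end{prop}
\begin{proof}
Substitute $V^\omega=V_{M'}^\theta+e$ and use (\ref{shaped}). For look-back advice, also use $\phi(s,a)=\gamma p'$. In both cases,
\[
\E_\theta[\hat\delta\,|\,x,a,x']=R(s,a)+\gamma V_M^\theta(s')+\gamma e(x')-V^\omega(x)-p.
\]
Since $\E_\theta[\psi_\theta|x]=0$, the last two terms do not contribute to $h^a$. The formula for $b$ follows from (\ref{pg}).
Next, average the display given $x$, subtracting the mean of $\phi(s,a)$ in the look-ahead case.
The Bellman equation for $V_M^\theta$ gives $\E_\theta[\delta|x]=V_{M'}^\theta+w-V^\omega=w-e$, and hence the formula for $h^c$.

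Using $\E_\theta[\psi_\theta|x]=0$ again, we have $b=\E_\theta[\psi_\theta(\gamma e(x')-w(x))]$.
The function $w(x)$ is the conditional mean of $\gamma e(x')$. By (\ref{occupancy}),
\[
0\le\E_\theta\big[(\gamma e(x')-w(x))^2\big]=\gamma^2\rho_\theta P_\theta(e^2)-\norm w^2\le\gamma\norm e^2-\norm w^2.
\]
Applying the Cauchy-Schwarz inequality to $v^\top b$ for unit vectors $v$ proves (\ref{biasbound}).
\end{proof}

For the rest of this section, assume:
\begin{itemize}
\item \textbf{A3}: The learning rates are positive and deterministic, $\sum_t\alpha_t=\sum_t\beta_t=\infty$, and $\sum_t(\alpha_t^2+\beta_t^2)<\infty$.
\end{itemize}
There is no condition on $\alpha_t/\beta_t$. We write $y_t=(\theta_t,\omega_t)$.

\begin{prop}\label{equilibrium}
Almost surely, if $y_t$ converges to a point $y^*\in\mathbb R^{d+k}$, then $h^a(y^*)=0$ and $h^c(y^*)=0$.
\end{prop}
\begin{proof}
Let $H(y,o)$ be either update direction, $h(y)$ its mean, and $\eta_t$ its learning rate.
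Put $H_0(y,x)=\E_\theta[H(y,o)|x]$ and $H_j(y,\cdot)=K_\theta^jH_0(y,\cdot)$.
By A1, $\pi_\theta(\cdot|s)$ is $C_\Theta$-Lipschitz in $\theta$ in the $L^1$ norm.
With A1 and A2, this makes each map $y\mapsto H_j(y,\cdot)$ continuous in the supremum norm.
For fixed $m$ and $t\ge m$,
\begin{align*}
H(y_t,o_t)={}&H_m(y_{t-m},x_{t-m})+\big[H(y_t,o_t)-H_0(y_t,x_t)\big]\\
&+\sum_{j=0}^{m-1}\big[H_j(y_{t-j-1},x_{t-j})-H_{j+1}(y_{t-j-1},x_{t-j-1})\big]\\
&+\sum_{j=0}^{m-1}\big[H_j(y_{t-j},x_{t-j})-H_j(y_{t-j-1},x_{t-j})\big].
\end{align*}
Each bracket on the first two lines is a martingale difference sequence in $t$.
After multiplication by the indicator that its parameter has norm at most $n$, it is a bounded martingale difference sequence.
By A3, its $\eta_t$-weighted sum therefore converges almost surely on $\{\sup_t|y_t|\le n\}$, for every integer $n$.

Suppose that $y_t\to y^*$. Then the third line tends to zero.
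By (\ref{occupancy}), the first term on the right is within $2\gamma^m\sup_x|H_0(y^*,x)|+o(1)$ of $h(y^*)$.
Also, $\sum_t\eta_tH(y_t,o_t)$ converges, because $y_t$ does.
Taking $\eta_t$-weighted averages and using $\sum_t\eta_t=\infty$ gives $|h(y^*)|\le2\gamma^m\sup_x|H_0(y^*,x)|$. Now let $m\to\infty$.
\end{proof}

We can now state the first main result.

\begin{thm}\label{main}
Assume A1--A3, with either form of advice. Almost surely, if AC-PBA converges to $(\theta^*,\omega^*)$, then
\begin{equation}\label{mainbound}
|g(\theta^*)|^2\le\sigma^2\big(\eps^2-(1-\gamma)\Err^2\big)\le\gamma\sigma^2\eps^2,
\end{equation}
where $\sigma$, $\eps$ and $\Err$ are evaluated at the limit. Moreover, $(1-\gamma)\Err^2\le\eps^2\le\Err^2$.
\end{thm}
\begin{proof}
Let $\Pi$ be the orthogonal projection in $L^2(\rho_{\theta^*})$ onto the span of the coordinates of $\nabla_\omega V^{\omega^*}$.
Then $\eps=\norm{e-\Pi e}$.
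By Proposition \ref{equilibrium} and (\ref{fields}), $\Pi w=\Pi e$. Therefore
\[
\norm w^2\ge\norm{\Pi w}^2=\norm{\Pi e}^2=\Err^2-\eps^2.
\]
It follows that
\[
0\le\gamma\norm e^2-\norm w^2\le\eps^2-(1-\gamma)\Err^2\le\gamma\eps^2.
\]
Since $h^a=0$, we have $g=-b$, and (\ref{biasbound}) completes the proof.
\end{proof}

\begin{rem}\label{fixedpoint}
Theorem \ref{main} implies the look-ahead bound of \cite{xiao} with $C=\sqrt\gamma\,C_\Theta$.
Any bound proportional to $\Err$ gives only $|g|=O(\eps/\sqrt{1-\gamma})$, because $\Err=\eps/\sqrt{1-\gamma}$ does occur (Theorem \ref{sharp}).
In (\ref{mainbound}), a larger TD error at a given $\eps$ makes the bound \emph{smaller}.
The proof also shows that $|b|\le\sqrt\gamma\,\sigma\eps$ whenever $h^c=0$, for any $\theta$.
\end{rem}

\subsection{Average rewards and multi-step returns}

For average rewards, run AC-PBA with $\gamma=1$ and with $R-\bar r_t$ in place of $R$, where $\bar r_{t+1}=\bar r_t+\beta_t(R(s_t,a_t)-\bar r_t)$.
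Now $J_M$ is the average reward, $V_M^\theta$ is a differential value function, and $\rho_\theta$ is the stationary law.
The classical bound on $\Err/\eps$ in this setting depends on how fast the chain mixes \cite{tvr2}. The following bound does not.

\begin{prop}\label{average}
Assume A1--A3, and that each $P_\theta$ is uniformly ergodic. Almost surely, if $(\theta_t,\omega_t,\bar r_t)$ converges, then its limit satisfies $|\nabla J_M(\theta^*)|\le\sigma\eps$.
\end{prop}
\begin{proof}
The proof of Proposition \ref{equilibrium} applies to all three updates, with uniform ergodicity of $P_{\theta^*}$ in place of the second part of (\ref{occupancy}).
Thus $\bar r^*=J_M(\theta^*)$, $h^a=0$ and $h^c=0$.
The average reward policy gradient theorem \cite{sutton} reads $\nabla J_M=\E_\theta[\psi_\theta(R+V_M^\theta(s'))]$.
Since $\bar r^*=J_M(\theta^*)$ and $\rho_\theta P_\theta=\rho_\theta$, the proof of Proposition \ref{bias} holds with $\gamma=1$ and $g=\nabla J_M$.
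As before, $\Pi w=\Pi e$, and so $|\nabla J_M|^2\le\sigma^2(\norm e^2-\norm{\Pi e}^2)=\sigma^2\eps^2$.
\end{proof}

We return to $\gamma<1$ and consider $\lambda$-returns \cite{gae}.
Add $\sum_{n\ge1}(\gamma\lambda)^n\delta_n$ to both $\delta$ and $\hat\delta$, where $\delta_1,\delta_2,\dots$ are the TD errors along a $P_\theta$-trajectory from $x'$, with the parameters held fixed.

\begin{prop}\label{traces}
For $\lambda\in[0,1]$, every common zero of the resulting mean updates satisfies
\[
|g|^2\le\frac{\gamma(1-\lambda)^2}{1-\gamma\lambda^2}\,\sigma^2\eps^2\le\frac{1-\lambda}{1+\lambda}\,\sigma^2\eps^2.
\]
\end{prop}
\begin{proof}
Let $\tilde e=(1-\lambda)(I-\gamma\lambda P_\theta)^{-1}e$ and $\tilde w=\gamma P_\theta\tilde e$, so that $\tilde e=(1-\lambda)e+\lambda\tilde w$.
Given $x$, the new TD error has mean $(I-\gamma\lambda P_\theta)^{-1}(w-e)=\tilde w-e$.
Hence $\Pi\tilde w=\Pi e$, and the actor's bias is $\gamma\E_\theta[\psi_\theta\,(e+\lambda(\tilde w-e))(x')]=\gamma\E_\theta[\psi_\theta\tilde e(x')]$.
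The proof of (\ref{biasbound}), applied to $\tilde e$, gives
\[
|g|^2\le\sigma^2\big(\gamma\norm{(1-\lambda)e+\lambda\tilde w}^2-\norm{\tilde w}^2\big).
\]
Split the bracket along $\Pi$ and $I-\Pi$.
The first part is $-(1-\gamma)\norm{\Pi e}^2\le0$.
The second is a concave quadratic in $(I-\Pi)\tilde w$, with maximum $\gamma(1-\lambda)^2\eps^2/(1-\gamma\lambda^2)$.
\end{proof}

\section{The Error Floor in Finite Time}\label{finite}

Like the theorem of \cite{xiao}, Theorem \ref{main} concerns runs that converge. In this section, we remove that condition for the discounted one-step algorithm.
We use constant learning rates $\alpha_t=\alpha$ and $\beta_t=\beta$, and assume:
\begin{itemize}
\item \textbf{A4}: $V^\omega(x)=\omega^\top\Phi(x)$ with $|\Phi(x)|\le1$, and $\psi_\theta(s,a)$ is Lipschitz in $\theta$, uniformly in $(s,a)$.
\end{itemize}
Let $\bar\sigma=\sup_\theta\sigma(\theta)$, $c=\gamma\bar\sigma^2$, and $\Sigma_\theta=\E_\theta[\Phi(x)\Phi(x)^\top]$.
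Constants denoted by $C$ may depend on the problem and on $\omega_0$, but not on $T$, $\alpha$ or $\beta$.

Earlier analyses show that the critic tracks the TD fixed point. We compare it directly with the best critic.
The next inequality shows that any bias above the floor forces the critic to move toward the comparison point.

\begin{prop}\label{dissipation}
For all $\theta$, $\omega$ and $u\in\mathbb R^k$, with $z=\omega-u$,
\[
|b|^2+2c\,z^\top h^c\le c\norm{V^u-V_{M'}^\theta}^2-c(1-\gamma)z^\top\Sigma_\theta z.
\]
\end{prop}
\begin{proof}
Let $f=z^\top\Phi$, so that $e-f=V^u-V_{M'}^\theta$.
By Proposition \ref{bias}, the left side is at most $\bar\sigma^2$ times
\[
\gamma\norm e^2-\norm w^2+2\gamma\langle f,w-e\rangle
=\gamma\norm{e-f}^2-\gamma(1-\gamma)\norm f^2-\norm{w-\gamma f}^2.
\]
Dropping the last term gives the claim.
\end{proof}

The next bound takes the place of a projection. It holds however quickly the policy changes. Write $N_t=1+|\omega_t|$.

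\begin{prop}\label{moments}
If $T\ge4$ and $T^{-1}\le\beta\le T^{-1/2}$, then $\E N_t^6\le C(\beta T)^3$ for all $t\le T$.
\end{prop}
\begin{proof}
Define $W_t=1+|\omega_t|^2-\beta V^{\omega_t}(x_t)^2$. Since $\beta\le1/2$, we have $N_t^2/3\le W_t\le N_t^2$.
At step $t$, write $\delta=r+\gamma v'-v$, where $v=V^{\omega_t}(x_t)$, $v'=V^{\omega_t}(x')$, and $r$ is the bounded shaped reward.
Then $|\omega_{t+1}-\omega_t|\le C\beta N_t$, and
\[
|\omega_{t+1}|^2\le|\omega_t|^2+2\beta v\delta+C\beta^2W_t,\qquad
V^{\omega_{t+1}}(x_{t+1})^2\ge V^{\omega_t}(x_{t+1})^2-C\beta W_t.
\]
Step 4 of the algorithm gives $\E[V^{\omega_t}(x_{t+1})^2|\F_t,o_t]\ge\gamma v'^2$. Therefore
\[
\E[W_{t+1}-W_t|\F_t,o_t]\le\beta\big(2vr-(1-\gamma)v^2-\gamma(v-v')^2\big)+C\beta^2W_t\le C\beta+C\beta^2W_t.
\]
We also have $|W_{t+1}-W_t|\le C\beta W_t$. Expanding the cube yields
\[
\E[W_{t+1}^3|\F_t]\le(1+C\beta^2)W_t^3+C\beta W_t^2.
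\]
Let $B=\beta T\ge1$. Then $\beta W_t^2=BW_t^2/T\le(W_t^3+B^3)/T$, and $\beta^2\le1/T$.
Thus $\E W_{t+1}^3\le(1+C/T)\E W_t^3+CB^3/T$. Iterating at most $T$ times proves the claim.
\end{proof}

For $\tau\ge0$, define the regularized approximation error by
\[
\eps_\tau(\theta)^2=\min_u\big\{\norm{V^u-V_{M'}^\theta}^2+\tau|u|^2\big\},
\]
so that $\eps_0=\eps$. Our second main result follows.

\begin{thm}\label{rate}
Assume A1 and A4, with either form of advice, and let $T\ge4$.

(i) Suppose that $\Sigma_\theta\succeq\mu I$ for all $\theta$, where $\mu>0$. There is $\kappa_0\in(0,1]$, independent of $T$, such that for $\beta=T^{-1/2}$ and $\alpha=\kappa\beta$ with $0<\kappa\le\kappa_0$,
\begin{equation}\label{ratebound}
\frac1T\sum_{t<T}\E|g(\theta_t)|^2\le\frac{\gamma\bar\sigma^2}{T}\sum_{t<T}\E\,\eps(\theta_t)^2+\frac{C}{\kappa\sqrt T}.
\end{equation}

(ii) With no condition on $\Sigma_\theta$, take $\alpha=T^{-6/7}$ and $\beta=T^{-4/7}$. Then, for every $\tau>0$,
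\[
\frac1T\sum_{t<T}\E|g(\theta_t)|^2\le\frac{\gamma\bar\sigma^2}{T}\sum_{t<T}\E\,\eps_\tau(\theta_t)^2+C_\tau T^{-1/7}.
\]
\end{thm}
\begin{proof}
If $c=0$, then $g=0$, so assume $c>0$. Put $\kappa=\alpha/\beta\le1$. In case (i), put $\tau=0$. In case (ii), constants may depend on $\tau$.

\emph{Step 1: Regularity.}
Call a function of $\theta$ regular if it is bounded and has a bounded Lipschitz derivative. We use the supremum norm for functions of $x$, and the induced norm for kernels.
Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, A1 and A4 give, uniformly in $s$,
\[
\int|\nabla\pi_\theta|\,da\le C_\Theta,\qquad\int|\nabla\pi_\theta-\nabla\pi_{\theta'}|\,da\le C|\theta-\theta'|.
\]
Thus $\pi_\theta$ and $P_\theta$ are regular.
Regularity is preserved by sums, products, and uniformly bounded inverses.
It follows that $(I-\gamma P_\theta)^{-1}$, $\rho_\theta$, $V_{M'}^\theta$, $J_M$ and $\Sigma_\theta$ are regular. So is the minimizer in the definition of $\eps_\tau$,
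\[
u(\theta)=(\Sigma_\theta+\tau I)^{-1}\E_\theta[\Phi(x)V_{M'}^\theta(x)].
\]
Let $Du$ be its Jacobian, $L=\sup_\theta|Du(\theta)|$, and $z=\omega-u(\theta)$.

\emph{Step 2: The mean drift.}
Define
\[
U(y)=c|z|^2-\frac{2(1-\gamma)}{\kappa}J_M(\theta).
\]
The update is $y_{t+1}=y_t+\beta(\kappa\hat\delta\psi_\theta,\delta\Phi)$.
Given $x$, the derivative of $U$ along $(\kappa\hat\delta\psi_\theta,\delta\Phi)$ has mean
\[
G(y,x)=2c\,z^\top\E_\theta[\delta\Phi|x]-2\big(c\kappa\,Du^\top z+g\big)^\top\E_\theta[\hat\delta\psi_\theta|x].
\]
Its average under $\rho_\theta$ is $\bar G(y)=2c\,z^\top h^c-2c\kappa\,z^\top Du\,h^a-2g^\top h^a$. We have
\[
-2g^\top h^a=|b|^2-|g|^2-|h^a|^2,\qquad-2c\kappa\,z^\top Du\,h^a\le|h^a|^2+c^2\kappa^2L^2|z|^2.
\]
The terms $|h^a|^2$ cancel, and Proposition \ref{dissipation} gives
\begin{equation}\label{drift}
\bar G(y)\le-|g|^2+c\,\eps_\tau^2-c(1-\gamma)z^\top\Sigma_\theta z+c^2\kappa^2L^2|z|^2.
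\end{equation}

\emph{Step 3: Discretization and Markov noise.}
Let $\Delta$ denote an increment at step $t$. Then
\[
|\Delta\omega|\le C\beta N_t,\qquad|\Delta\theta|\le C\kappa\beta N_t,\qquad|z_t|\le CN_t,\qquad N_{t+1}\le CN_t.
\]
By Step 1, the remainder in the first-order expansion of $U$ is at most
\[
C\big(\kappa^{-1}|\Delta\theta|^2+|\Delta z|^2+|z_t||\Delta\theta|^2\big)\le C\beta^2\Gamma_t,\qquad\Gamma_t:=N_t^2+\kappa N_t^3.
\]
Hence $\E U(y_{t+1})-\E U(y_t)\le\beta\E G(y_t,x_t)+C\beta^2\E\Gamma_t$.

Let $\hat G(y,\cdot)=(I-\gamma P_\theta)^{-1}G(y,\cdot)$.
The definitions of $K_\theta$ and $\rho_\theta$ give $\hat G-K_\theta\hat G=G-\bar G$. Thus
\[
\E G(y_t,x_t)=\E\bar G(y_t)+\E\hat G(y_t,x_t)-\E\hat G(y_t,x_{t+1}).
\]
The function $G$ is a polynomial of degree at most two in $\omega$. Its coefficients are bounded and Lipschitz in $\theta$, uniformly in $x$ and in $\kappa\le1$.
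By Step 1, the same holds for $\hat G$. Consequently, $|\hat G(y_t,x)|\le CN_t^2$ and
\[
|\hat G(y_{t+1},x)-\hat G(y_t,x)|\le C\big(N_t^2|\Delta\theta|+N_t|\Delta\omega|\big)\le C\beta\Gamma_t.
\]
With $Y_t=U(y_t)+\beta\hat G(y_t,x_t)$, we obtain
\[
\E Y_{t+1}-\E Y_t\le\beta\E\bar G(y_t)+C\beta^2\E\Gamma_t.
\]
We have $\E Y_0\le C/\kappa$. Proposition \ref{moments} gives $\beta\E N_T^2\le C\beta^2T\le C$, so $\E Y_T\ge-C/\kappa$.
Summing over $t$ and using (\ref{drift}),
\begin{equation}\label{master}
\frac1T\sum_{t<T}\E\big[|g(\theta_t)|^2-c\,\eps_\tau(\theta_t)^2\big]\le\frac{C}{\alpha T}+\frac1T\sum_{t<T}\E\Lambda_t,
\end{equation}
where $\Lambda_t=-c(1-\gamma)z_t^\top\Sigma_{\theta_t}z_t+c^2\kappa^2L^2|z_t|^2+C\beta\Gamma_t$.

\emph{Step 4: The remainder.}
In case (i), let $\mu'=c(1-\gamma)\mu/2$, and choose $\kappa_0\in(0,1]$ with $c^2\kappa_0^2L^2\le\mu'$.
Since $u$ is bounded, there is a constant $C_1$ with
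\[
\Lambda_t\le-\mu'|z_t|^2+C_1\beta+C_1\beta|z_t|^3.
\]
If $C_1\beta|z_t|\le\mu'$, the first term absorbs the last.
Otherwise, the last term is at most $C_1\beta|z_t|^3(C_1\beta|z_t|/\mu')^3$.
In either case, $\Lambda_t\le C\beta+C\beta^4N_t^6$.
By Proposition \ref{moments}, $\E\Lambda_t\le C\beta+C\beta^7T^3\le CT^{-1/2}$. Now (\ref{master}) proves (\ref{ratebound}).

In case (ii), $\kappa=T^{-2/7}$ and $B=\beta T=T^{3/7}$.
Drop the first term of $\Lambda_t$. Proposition \ref{moments} and Jensen's inequality give
\[
\E\Lambda_t\le C\big(\kappa^2B+\beta B+\beta\kappa B^{3/2}\big)\le CT^{-1/7}.
\]
Since $1/(\alpha T)=T^{-1/7}$, the claim follows from (\ref{master}).
\end{proof}

\begin{rem}
The floor in (\ref{ratebound}) is an average over the policies actually visited, and not a supremum over $\theta$.
Its coefficient is at most $C_\Theta^2$, for every $\gamma$ and $\mu$. The constant in the vanishing term does depend on $\gamma$ and $\mu$.
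We do not claim that the exponent $1/7$ in part (ii) is optimal.
\end{rem}

\section{Examples}\label{examples}

We give two examples. The first shows that the floors in Theorems \ref{main} and \ref{rate}(i) are attained. The second concerns look-back advice.
Both use $A=\{-1,0,1\}$ and $\pi_\theta(a|s)\propto\exp(\theta a)$, with $\theta\in\mathbb R$. For this policy,
\[
q(\theta):=\E_\theta[a^2]=\frac{2\cosh\theta}{1+2\cosh\theta},\qquad
\sigma(\theta)^2=\frac{d}{d\theta}\E_\theta[a]=\frac{2\cosh\theta+4}{(1+2\cosh\theta)^2}.
\]
Thus $q(0)=\sigma(0)^2=\bar\sigma^2=2/3$, and $\theta q'(\theta)>0$ for $\theta\ne0$.

\subsection{An MDP with Indistinguishable States}

A state is a triple $(j,i,\ell)$.
An episode starts at $(j,0,0)$, with $j$ uniform on $\{-1,1\}$. Action $a$ leads from $(j,i,\ell)$ to $(j,1,a)$.
For real numbers $c_1$ and $c_2$, the reward is
\[
R=c_1\ell+c_2\,ji+\tfrac23-a^2.
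\]
There is no advice. The critic sees only $j$: it has the single feature $\Phi=j$.

\begin{thm}\label{sharp}
Fix $\gamma\in(0,1)$.

(i) For every pair $(\eps,\Err)$ with $(1-\gamma)\Err^2\le\eps^2\le\Err^2$, there are $c_1,c_2$ such that, under A3, AC-PBA converges almost surely to a point with these two errors. At that point, the first inequality in (\ref{mainbound}) is an equality.

(ii) The coefficient $\gamma\bar\sigma^2$ in (\ref{ratebound}) cannot be decreased.

(iii) Let $\hat g$ be any function of any number of independent copies of $(\Phi(x),a,\psi_0,R,\Phi(x'))$, drawn with $\theta=0$ and $x\sim\rho_\theta$. Then $\E|\hat g-g(0)|\ge\sqrt\gamma\,\sigma(0)\eps(0)>0$ for at least one of the two MDPs with $(c_1,c_2)=(\pm1,0)$.
\end{thm}
\begin{proof}
(i) Let $R_t$ be the reward at step $t$, and $Z_t=j_tR_t$. The critic update is
\begin{equation}\label{scalar}
\omega_{t+1}=(1-(1-\gamma)\beta_t)\omega_t+\beta_tZ_t.
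\end{equation}
Since $Z_t$ is bounded and $\beta_t\to0$, the sequence $\omega_t$ is bounded by a deterministic constant.
The TD error is $-a_t^2$ plus a bounded $\F_t$-measurable term. The actor's direction thus has conditional mean $-q'(\theta_t)$, and
\begin{equation}\label{thetadrift}
\E[\theta_{t+1}^2|\F_t]\le\theta_t^2-2\alpha_t\theta_tq'(\theta_t)+C\alpha_t^2.
\end{equation}
Hence $\theta_t^2+2\sum_{n<t}\alpha_n\theta_nq'(\theta_n)+C\sum_{n\ge t}\alpha_n^2$ is a nonnegative supermartingale.
Almost surely, $\theta_t^2$ converges and $\sum_t\alpha_t\theta_tq'(\theta_t)<\infty$. Since $\sum_t\alpha_t=\infty$, this forces $\theta_t\to0$.

Together with $|\theta_t-\theta_{t-1}|\le C\alpha_{t-1}$, this gives $\E[Z_t|\F_{t-1}]\to\gamma c_2$.
The difference $Z_t-\E[Z_t|\F_{t-1}]$ is a sum of two bounded martingale differences, so its $\beta_t$-weighted series converges.
Adding the tail of this series to $\omega_t$ turns (\ref{scalar}) into the same recursion with $\gamma c_2+o(1)$ in place of $Z_t$.
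Therefore $\omega_t\to\gamma c_2/(1-\gamma)$.

At $\theta=0$, the value function is $c_1\ell+c_2j(i+\gamma/(1-\gamma))$. At the limit, therefore, $e=-c_1\ell-c_2ji$.
Under the occupancy measure, $j$ is independent of $(i,\ell)$, and $i=1$ with probability $\gamma$. Given $i=1$, $\ell$ is uniform on $A$, and otherwise $\ell=0$. Thus
\[
\Err^2=\tfrac23\gamma c_1^2+\gamma c_2^2,\qquad\Err^2-\eps^2=\langle e,j\rangle^2=\gamma^2c_2^2,\qquad\eps^2-(1-\gamma)\Err^2=\tfrac23\gamma^2c_1^2.
\]
The last two equations show that every stated pair arises.
Finally, $(1-\gamma)J_M(\theta)=\gamma c_1\E_\theta[a]+\frac23-q(\theta)$.
Hence $g(0)=\frac23\gamma c_1$, and $g(0)^2=\sigma(0)^2(\eps^2-(1-\gamma)\Err^2)$.

(ii) Take $(c_1,c_2)=(1,0)$ and the learning rates of Theorem \ref{rate}(i), with $\kappa$ fixed. Here $\Sigma_\theta=1$.
By (\ref{scalar}), $\omega_t$ is bounded uniformly in $T$, so (\ref{thetadrift}) still holds.
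Summing it gives $\max_{t\le T}\E\theta_t^2\le C$ and $T^{-1}\sum_{t<T}\E[\theta_tq'(\theta_t)]\to0$.
Thus $\theta_t$, at a uniformly random time $t<T$, tends to $0$ in probability.
The functions $g$ and $\eps$ are bounded and continuous. Both sides of (\ref{ratebound}) therefore tend to $g(0)^2=\gamma\bar\sigma^2\eps(0)^2>0$.

(iii) Given $(j,i,a)$, the variable $\ell$ is symmetric. The observations therefore have the same law for $c_1=1$ and $c_1=-1$.
The two gradients are $\pm\frac23\gamma=\pm\sqrt\gamma\,\sigma(0)\eps(0)$, and the triangle inequality gives the claim.
\end{proof}

By Remark \ref{fixedpoint}, the mean actor update at the TD fixed point has error at most $\sqrt\gamma\,\sigma\eps$. It therefore matches the lower bound in part (iii), including the constant.

\subsection{Misleading Look-back Advice}

Consider an MDP with one state, reward $R=a+\frac23-a^2$, look-back advice $\phi(a)=-a$, and critic $V^\omega=\omega$.
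Duplicating the state gives fewer features than states, as \cite{xiao} requires, and changes nothing below.

\begin{prop}\label{lookback}
Under A3, $(\theta_t,\omega_t)\to(0,0)$ almost surely. At this limit, the critic equals the expected return from the state, with or without shaping. However, $g(0)=2/3$.
\end{prop}
\begin{proof}
The TD error is $\frac23-a_t^2-p_t-(1-\gamma)\omega_t$.
Thus (\ref{scalar}) holds with $Z_t=\frac23-a_t^2-p_t$, and (\ref{thetadrift}) holds unchanged.
As in the proof of Theorem \ref{sharp}, we get $\theta_t\to0$, then $\E[Z_t|\F_{t-1}]\to0$, and then $\omega_t\to0$.
At $\theta=0$, both $R$ and $\phi$ have mean zero, so both expected returns vanish.
Finally, $(1-\gamma)J_M(\theta)=\E_\theta[a]+\frac23-q(\theta)$ has derivative $2/3$ at $0$.
\end{proof}

The theorem of \cite{xiao} is stated for both forms of advice, with values that depend only on $s$, and its proof is written out for look-ahead advice.
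In this example it would give $g(0)=0$.
The missing term is the dependence of the shaped value on the previous action.
By (\ref{shaped}), $V_{M'}^0(x)=-p$, so that $\eps^2=\Err^2=2/(3\gamma)$. Theorem \ref{main} then holds with equality.

\begin{rem}
The algorithm can be repaired by giving a linear critic $p$ as one additional feature.
By (\ref{shaped}), $\eps(\theta)$ is then at most the best approximation error of $V_M^\theta$ by the original features.
With this feature, no look-back advice can raise the floor $\gamma\sigma^2\eps^2$ at any policy.
\end{rem}

\section{Conclusion}\label{conclusion}

This paper determined the worst-case error floor of the one-step actor-critic, with or without PBA.
The floor depends on the best critic in the family, with the optimal constant $\sqrt\gamma\,\sigma$, even when TD learning finds a much worse critic.
For linear critics, the same floor holds in finite time and without projection.
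We also extended the asymptotic bound to average rewards and corrected the guarantee for look-back advice.
Finite-time versions for nonlinear critics and for average rewards remain open, as does the best rate without a rank condition.

\begin{thebibliography}{99}
\bibitem{wiewiora} E. Wiewiora, G. Cottrell, and C. Elkan, ``Principled methods for advising reinforcement learning agents,'' ICML, 2003.
\bibitem{xiao} B. Xiao, B. Ramasubramanian, A. Clark, H. Hajishirzi, L. Bushnell, and R. Poovendran, ``Potential-based advice for stochastic policy learning,'' arXiv:1907.08823, 2019.
\bibitem{wu} Y. Wu, W. Zhang, P. Xu, and Q. Gu, ``A finite-time analysis of two time-scale actor-critic methods,'' NeurIPS, 2020.
\bibitem{chensunyin} T. Chen, Y. Sun, and W. Yin, ``Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems,'' NeurIPS, 2021.
\bibitem{olshevsky} A. Olshevsky and B. Gharesifard, ``A small gain analysis of single timescale actor critic,'' \emph{SIAM J. Control Optim.}, 2023.
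\bibitem{chenzhao} X. Chen and L. Zhao, ``Finite-time analysis of single-timescale actor-critic,'' NeurIPS, 2023.
\bibitem{mou} W. Mou, A. Pananjady, and M. Wainwright, ``Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation,'' \emph{Math. Oper. Res.}, 2023.
\bibitem{ng} A. Ng, D. Harada, and S. Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' ICML, 1999.
\bibitem{xiao2} B. Xiao, B. Ramasubramanian, and R. Poovendran, ``Shaping advice in deep reinforcement learning,'' arXiv:2202.09489, 2022.
\bibitem{behboudian} P. Behboudian \emph{et al.}, ``Useful policy invariant shaping from arbitrary advice,'' arXiv:2011.01297, 2020.
\bibitem{konda} V. Konda and J. Tsitsiklis, ``On actor-critic algorithms,'' \emph{SIAM J. Control Optim.}, 2003.
\bibitem{bhatnagar} S. Bhatnagar, R. Sutton, M. Ghavamzadeh, and M. Lee, ``Natural actor-critic algorithms,'' \emph{Automatica}, 2009.
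\bibitem{chenzhao2} X. Chen and L. Zhao, ``On the convergence of continuous single-timescale actor-critic,'' ICML, 2025.
\bibitem{chendeep} X. Chen, F. Zhang, K. Yan, and L. Zhao, ``Finite-time analysis of actor-critic methods with deep neural network approximation,'' ICLR, 2026.
\bibitem{hamza} I. Hamza and Z. Chen, ``Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions,'' arXiv:2605.13639, 2026.
\bibitem{sutton} R. Sutton, D. McAllester, S. Singh, and Y. Mansour, ``Policy gradient methods for reinforcement learning with function approximation,'' NIPS, 1999.
\bibitem{wang} Y. Wang, Y. Wang, Y. Zhou, and S. Zou, ``Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation,'' ICML, 2024.
\bibitem{tvr} J. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Autom. Control}, 1997.
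\bibitem{tvr2} J. Tsitsiklis and B. Van Roy, ``Average cost temporal-difference learning,'' \emph{Automatica}, 1999.
\bibitem{ollivier} Y. Ollivier, ``Approximate temporal difference learning is a gradient descent for reversible policies,'' arXiv:1805.00869, 2018.
\bibitem{bmp} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.
\bibitem{schapire} R. Schapire and M. Warmuth, ``On the worst-case analysis of temporal-difference learning algorithms,'' \emph{Machine Learning}, 1996.
\bibitem{lee} W.-C. Lee and F. Orabona, ``A robust $\tilde O(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation,'' arXiv:2506.01052, 2025.
\bibitem{nota} C. Nota and P. Thomas, ``Is the policy gradient a gradient?'' AAMAS, 2020.
\bibitem{gae} J. Schulman, P. Moritz, S. Levine, M. Jordan, and P. Abbeel, ``High-dimensional continuous control using generalized advantage estimation,'' ICLR, 2016.
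\end{thebibliography}
\end{document}
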